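# A sharp logarithmic law for coexisting bursting cycles in an adaptive integrate and fire model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the planar adaptive integrate and fire (AIF) model $v'=|v|-w+I$, $w'=-\varepsilon w$, in which $(v,w)$ is reset to $(v_{\rm res},w+k)$ when $v$ reaches $v_{\rm thr}$. Here $I>0$ and $0<v_{\rm res}<v_{\rm thr}$ are fixed and $\varepsilon$ is small. We count the stable *bursting cycles*, that is, the stable cycles with exactly one quiescent phase per period. Let $N$ lie between a large constant and a small multiple of $1/(\varepsilon\log(1/\varepsilon))$, and let $k$ vary within a factor of about two of the transition from $N$ to $N+1$ resets. We prove that the largest number of coexisting stable bursting cycles is $\log_2N+O(1)$. The lower bound is reached exponentially close to the transition, by cycles with pairwise different numbers of resets. For $1\le m\le\log_2N-O(1)$, we also prove that the values of $k$ with at least $m+1$ stable bursting cycles form a set of measure
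$$\exp\Big(-\varepsilon^{-1}\big[(1-2^{-m})\log(1+v_{\rm res}/I)+O(1/N+\varepsilon N)\big]\Big).$$

## 1 Introduction

A reset rule allows a planar system to produce rhythms for which a smooth system would need a third variable. Integrate and fire neurons with adaptation are the standard example. Each spike raises a slow variable, and after enough spikes the cell falls silent until that variable has decayed. The result is bursting, and the number of spikes per burst changes at *spike-adding transitions*.

The present work concerns the piecewise-linear AIF model of [2,3]. Desroches, Kowalczyk and Rodrigues [1] established the existence of its $N$-reset cycles and of reset-induced canard cycles. They described the passage from two to three resets as a succession of attractors in a very narrow parameter interval, and left stability in the canard regime for later study. We ask how far their existence theory can be strengthened. How many of these cycles can be stable at once, and how small is the parameter set on which uniqueness fails?

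Earlier work suggests that there should be few. For smooth square-wave bursters, Lee and Terman [4], building on [5], proved uniqueness and stability of the bursting solution outside a small exceptional parameter set. For planar models with reset and a smooth convex nonlinearity, Rubin, Signerska-Rynkowska, Touboul and Vidal [6] proved period incrementing and studied chaos at the transitions, using the adaptation map of [7]. That map is unimodal. A unimodal map with negative Schwarzian derivative has at most one attracting cycle, apart from any that attract an endpoint [8].

Large numbers of cycles are known in other settings. Newman and Butera [9] describe a mechanism for many coexisting rhythms in bursters with two slow variables. Simpson [10] obtains infinitely many attractors at a grazing-sliding bifurcation. Huzak and Perez [11] obtain any number of canard cycles by choosing the function that regularises a piecewise-linear system. We know of no earlier matching upper and lower bounds for an unbounded number of stable cycles in a bursting model.

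We prove such bounds for the slow dynamics $w'=-\varepsilon w$ analysed in [1]. They concern cycles with one quiescent phase per period, which are the cycles constructed and continued there. They hold for $N_0\le N\le 1/(N_0\varepsilon\log(1/\varepsilon))$, with $N_0$ a large constant and $k$ within a factor of about two of the $N$th transition.

* The largest number of coexisting stable bursting cycles is $\log_2N+O(1)$ (Theorem 1). In particular, the model has unboundedly many attractors as $\varepsilon\to0$, although its adaptation map has a single critical point.
* For $1\le m\le\log_2N-O(1)$, the set on which at least $m+1$ of them coexist is exponentially small with rate $(1-2^{-m})\log(1+v_{\rm res}/I)$, up to an error $O(1/N+\varepsilon N)$ (Theorem 2).

The mechanism is as follows. The quiescent phase contracts, and canard segments inside the burst use up part of that contraction. If a factor $X^2$ is left and the number of these segments is even, the return map resembles $x\mapsto\mu+X^2/x$. This is an involution at $\mu=0$. A correction of order $\varepsilon$ keeps its fixed point attracting for slightly negative $\mu$. For such $\mu$, the orbit of the attracting slow manifold lands on the spiking side of the repelling one and continues into a longer burst. The contraction left for that burst is about $X$, so each new stable cycle costs a square root.

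Balancing attraction against repulsion goes back to the entry–exit relation for canards [12]. The distortion and parameter estimates follow standard methods of one-dimensional dynamics [13]. All estimates that we need are proved below.

Section 2 derives the return map and estimates its spiking and quiescent parts. Section 3 constructs the coexisting cycles and proves the matching upper bound. Section 4 measures the coexistence regions, and Section 5 concludes.

## 2 The AIF model and its slow-fast analysis

### 2.1 Model and parameter range

We consider
$$v'=|v|-w+I,\qquad w'=-\varepsilon w, \tag{1}$$
with the reset rule
$$(v,w)\longmapsto(v_{\rm res},w+k)\quad\text{at } v=v_{\rm thr}, \tag{2}$$
where $I>0$, $0<v_{\rm res}<v_{\rm thr}$ and $k>0$. Every cycle lies in $w>0$. Put
$$a=\frac{I}{v_{\rm res}+I}\in(0,1),\qquad W=\frac{v_{\rm thr}+I}{v_{\rm res}+I}>1,\qquad p=\frac1\varepsilon .$$

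We divide $v,w,I,v_{\rm res},v_{\rm thr}$ and $k$ by $(1+\varepsilon)(v_{\rm res}+I)$, which preserves the form of the system, and use these units from now on. Then $(1+\varepsilon)(v+I)$ equals $a$, $1$ and $W$ on the switching, reset and threshold lines, respectively. The repelling slow manifold $w=(1+\varepsilon)(v+I)$ meets the reset line at $w=1$.

Throughout, $N$ is an integer and
$$0<\varepsilon<\tfrac12,\qquad N_0\le N\le\frac{p}{N_0\log p},\qquad k\in\mathcal K_N:=\Big[\frac{1-a}{2N},\frac{2(1-a)}{N}\Big]. \tag{H}$$
Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $a$ and $W$. The constant $N_0$ is chosen last, and $o(1)$ tends to zero as $N_0\to\infty$, uniformly under (H). With $\Lambda=e^{p/N}$ we have
$$N\le p\le\Lambda^{o(1)},\qquad \varepsilon\log p=o(k),\qquad a^p=\Lambda^{-N\log(1/a)} .$$
The estimates of this section also hold when $\mathcal K_N$ is enlarged by a fixed factor, so its endpoints cause no difficulty when $k$ is perturbed.

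### 2.2 Analysis of the spiking phase

In $v\ge0$, the function $((1+\varepsilon)(v+I)-w)w^p$ is a first integral. Write
$$H_\alpha(s)=(\alpha-s)s^p,\qquad H_\alpha'(s)=(p+1)s^{p-1}\Big(\frac{\alpha}{1+\varepsilon}-s\Big),$$
and set $w_c=1/(1+\varepsilon)$ and $W_c=W/(1+\varepsilon)$.

For $0<w<1$, the linear flow of this zone takes $(v_{\rm res},w)$ to $(v_{\rm thr},G(w))$, where $G<w$ and $H_W(G)=H_1(w)$. We put $\Psi=G+k$. Then
$$G=w\Big(\frac{1-w}{W-G}\Big)^{\varepsilon},\qquad G'=\frac Gw\cdot\frac{w_c-w}{1-w}\cdot\frac{W-G}{W_c-G}. \tag{3}$$
Thus $G$ tends to $0$ at both ends of $(0,1)$ and has the single critical point $w_c$. Moreover $\Psi(w_c)=1+(1+o(1))k$, so both inverse branches of $\Psi$ are defined on $(k,1]$.

For a function $f$, let $\nu_f=f''/f'$, so that $\nu_{f\circ g}=(\nu_f\circ g)g'+\nu_g$. From (3),
$$\nu_G=\Big(\frac1{w-w_c}+\frac1{1-w}\Big)+\Big(\frac{G'}G-\frac1w\Big)+G'\Big(\frac1{W_c-G}-\frac1{W-G}\Big). \tag{4}$$

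**Definition 1.** An orbit $w_1,\dots,w_n$ of $\Psi$ is *tame* if $a/2\le w_i<1$ for $i<n$ and $a/2\le w_n\le1+k/2$. We write $D_i=(\Psi^{i-1})'(w_1)$.

**Proposition 1.** *Each step $w\mapsto\Psi(w)$ of a tame orbit is of exactly one of two kinds.*

* *Plain steps have $1-w\ge k/3$ and $\Psi(w)=w+(1+o(1))k$. A run of consecutive plain steps has length $O(N)$ and derivative $1+o(1)$.*
* *Canard steps have $\eta:=1-w\le\Lambda^{-c}$, $\eta\asymp G^p$ and $-G'\asymp\varepsilon/\eta$. If $j\ge0$ plain steps follow, then $|G'|\ge\Lambda^{c(j+1)}$.*

*If the initial run of plain steps has length $l\geq 0$, then*
$$|D_j|\ge\tfrac12|D_i|\quad(i\le j),\qquad \sum_{i\le n}\frac1{|D_i|}=O(N),\qquad \sum_{i\le n}\frac1{D_i}=(1+o(1))(l+1). \tag{5}$$
*If $w_1<1$, then also*
$$n\le C\big(1+N(1-w_1)+\log_\Lambda(2|D_n|)\big). \tag{6}$$

*Proof.* If $1-w\ge k/3$, then (3) gives $G=w-O(\varepsilon\log p)$ and $\log G'=O(\varepsilon/(1-w))$. The $j$th step from the end of a run has $1-w\ge cjk$. Hence the logarithms sum to $O(\varepsilon N\log N)=o(1)$.

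If $1-w<k/3$, then $G\le1-k/2$ gives $\eta=(W-G)(G/w)^p\le We^{-kp/6}$. Hence $w^p=1+o(1)$, and (3) gives $\eta\asymp G^p$ and $-G'\asymp\varepsilon/\eta$. If $j$ plain steps follow, then $G\le1-(j+1)k/2$, so $|G'|\ge c\varepsilon e^{(j+1)kp/2}\ge\Lambda^{c(j+1)}$.

Multiplying these estimates proves (5) and (6). In the sums, the terms after the first canard step contribute $O(N\Lambda^{-c})=o(1)$. ∎

We write $\|h\|=|h|+\varepsilon|h'|+\varepsilon^2|h''|$, evaluated at the point under consideration.

**Proposition 2.** *Let $f$ be the local inverse of $\Psi^{n-1}$ along a tame orbit. At $w_n$ we have $\|\varepsilon\nu_f-\gamma\|=o(1)$, where the number $\gamma$ is $0$ if all steps are plain and lies in $[1,3/a]$ otherwise. Moreover,*
$$\sum_{i<n}|\nu_G(w_i)D_i|\le Cp|D_n|.$$

*Proof.* Let $g_i$ be the inverse of step $i$. For a plain step, substitute (3) in the middle bracket of (4). Every resulting term contains a factor $1-w_c$ or $W-W_c$, and both are $O(\varepsilon)$. Hence $\|\nu_G\|$ and $\|\nu_{g_i}\|$ are $O(\varepsilon(1-w_i)^{-2})$. Their sum over a run is $O(\varepsilon N^2)=o(p)$.

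For a canard step, the identity $H_1(g_i(s))=H_W(s-k)$ gives
$$\nu_{g_i}(s)=\frac{p-1}{s-k}-\frac1{W_c-s+k}-\nu_{H_1}(g_i(s))\,g_i'(s).$$
Here $\|\nu_{H_1}\|=O(p)$ at $w_i$, and $g_i'=o(1)$. Differentiating twice, we obtain $\|\varepsilon\nu_{g_i}-1/G(w_i)\|=o(1)$.

Put $f_j=g_j\circ\dots\circ g_{n-1}$ and $f_n=\mathrm{id}$. Then $f_j'=D_j/D_n$ and
$$\nu_{f_j}=\sum_{i=j}^{n-1}(\nu_{g_i}\circ f_{i+1})f_{i+1}'.$$
If $\|\nu_{f_{i+1}}\|\le4p/a$, term $i$ has norm at most $C|f_{i+1}'|\,\|\nu_{g_i}\|$.

We now descend from $j=n$. The final run contributes $o(p)$. The last canard step, if there is one, therefore contributes $\gamma p$ up to an error of norm $o(p)$, where $\gamma$ is the value of $1/G$ at that step. Each earlier run or canard step contributes $O(p)$, multiplied by $\Lambda^{-c}$ for every later canard step. These terms total $o(p)$. This maintains the bound $4p/a$ and proves the first assertion.

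The same summation proves the second, since $|\nu_G(w_i)D_i|=|\nu_{g_i}(w_{i+1})D_{i+1}|$. ∎

Suppose that all points of an interval $U$ start tame orbits of length $n$. Then $\Psi^{n-1}$ maps $U$ diffeomorphically onto an interval $T$, with inverse $f$. For $s<s'$ in $T$,
$$\Big|\log\frac{f'(s')}{f'(s)}\Big|\le Cp(s'-s),\qquad\text{and}\qquad \log\frac{f'(s')}{f'(s)}\ge\frac p2(s'-s)\ \text{ if there is a canard step.} \tag{7}$$
Apply the first inequality to a subinterval of length $\min(|T|,\varepsilon)$. This gives, at every point of $U$,
$$|D_n|\,|U|\ge c\min(|T|,\varepsilon). \tag{8}$$

**Proposition 3.** *There is $c_1>0$ with the following property. Consider a tame orbit with all $w_i\ge2a/3$ and $w_n\le1+\varepsilon$. Suppose that $\sigma\le c_1\varepsilon$ and*
$$|\tilde w_1-w_1|+N|\tilde k-k|\le\sigma/|D_n|.$$
*Then the orbit of $\tilde w_1$ at parameter $\tilde k$ is tame up to index $n$, with $|\tilde w_i-w_i|\le C\sigma$ and $\tilde D_n=D_n(1+O(p\sigma))$.*

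*Proof.* Let $E$ be the initial value of $D_n$, and move along the segment from $(w_1,k)$ to $(\tilde w_1,\tilde k)$ in unit time. While the orbit is tame and $|D_n|\le2|E|$, (5) gives
$$|\dot w_i|=|D_i|\,\Big|\dot w_1+\dot k\sum_{j=2}^iD_j^{-1}\Big|\le C\sigma\frac{|D_i|}{|E|}\le C\sigma .$$
By Proposition 2, the derivative $\sum_{i<n}\nu_G(w_i)\dot w_i$ of $\log|D_n|$ is $O(p\sigma)$.

For small $c_1$, these bounds keep $|D_n|<2|E|$, $w_i>a/2$ and $w_n<1+k/2$. No $w_i$ with $i<n$ can approach $1$, since $w_{i+1}$ would then approach $k$. The estimates therefore hold along the whole segment. ∎

We shall also vary $k$ with the final point $w_n$ held fixed. Along a tame orbit, differentiation and (5) give
$$\partial_kw_j=-\sum_{i=j+1}^nD_j/D_i=O(N). \tag{9}$$

### 2.3 Analysis of the quiescent phase

Define $w_g\in(w_c,1)$ by $H_1(w_g)=H_a(I)=\varepsilon I^{p+1}$, so that $1-w_g\asymp\varepsilon a^p$. The trajectory from $(v_{\rm res},w_g)$ grazes the switching line at $(0,I)$. For $0<w\le w_g$, the trajectory stays in $v\ge0$, and the next reset value is $\Psi(w)$.

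For $w>w_g$, the trajectory enters $v<0$, where $((1-\varepsilon)(v-I)+w)w^{-p}$ is a first integral. Put $\beta=(1-\varepsilon)I$ and $K(s)=(s-\beta)s^{-p}$. The trajectory enters at $(0,q)$ with $q>I$, leaves at $(0,y)$ with $\beta<y<I$, and reaches the threshold at height $z$, where
$$H_a(q)=H_1(w),\qquad K(y)=K(q),\qquad H_W(z)=H_a(y). \tag{10}$$

The attracting slow manifold corresponds to $y=\beta$. Let $P$ be its reset value $z+k$, and write the reset value of a general trajectory as $P+\phi(w)$. Then $\partial_kP=1$, and $\phi$ does not depend on $k$.

Since $z$ increases with $y$, we have $\phi>0$ and $\Psi(w_g)>P$. Also $y^p\asymp a^p$ and $z^p\asymp\varepsilon a^p$, so $P=a+(1+o(1))k$. As $\Psi(P)>P$ and $\Psi$ is unimodal, it follows that $\Psi>P$ on $[P,w_g]$.

**Proposition 4.** *We have $\phi'<0$. With $x_0=a^{3p/4}$, the following hold.*

*(a) On $(w_g,1+x_0]$ we have $|\phi'|\ge ca^{-p/2}$.*

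*(b) If $w=1+x$ with $x_0\le x\le1$, and $L=1/x+p/w$, then*
$$\phi\asymp\frac{a^p}{xw^p},\qquad (1-C\varepsilon)L\le-\frac{\phi'}{\phi}\le(1-\varepsilon)L,\qquad \nu_\phi\le-\frac L2 .$$

*(c) If $k/2\le x\le 2k$, then $\|\varepsilon\nu_\phi+1\|=o(1)$.*

*Proof.* We have $K'(s)=(p-1)s^{-p-1}(I-s)$, so $K'/H_a'$ is a constant multiple of $s^{-2p}$. Differentiating (10) gives
$$\phi'(w)=\frac{H_1'(w)}{H_W'(z)}\Big(\frac yq\Big)^{2p},\qquad -\phi'\asymp p(w-w_c)w^pa^pq^{-2p}. \tag{11}$$
For $x_0\le x\le 1$, the equation $(q-a)q^p=xw^p$ gives $q-a\asymp1$ and $q^p\asymp xw^p$. Since $q$ increases with $w$, we have $q^p\le Cx_0$ on $(w_g,1+x_0]$. This proves (a).

In the range of (b),
$$y-\beta=y^pK(q)\asymp \frac{a^p}{xw^p}=O(a^{p/4}).$$
For such $y$ we have $dz/dy=\frac12+o(1)$ and $d^2z/dy^2=O(p)$, so $\phi\asymp y-\beta$. Using $q'=L/(p/q+1/(q-a))$, we find
$$-\frac{\phi'}\phi=L\;\frac{1-\varepsilon q/(q-\beta)}{1+\varepsilon q/(q-a)}\;\big(1+O(pa^{p/4})\big).$$
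The fraction lies between $1-C\varepsilon$ and $(1-\varepsilon)/(1+\varepsilon)$, which proves the bounds on $\phi'/\phi$.

Logarithmic differentiation of (11) gives
$$\nu_\phi=\frac{p-1}w+\frac1{w-w_c}-\frac{2L}{1+\varepsilon q/(q-a)}+\Big(\frac{2py'}{y}-\nu_{H_W}(z)z'\Big).$$
The last bracket is $O(pa^{p/4}L)$. Since $w-w_c>x$, we get $\nu_\phi\le-L+O(\varepsilon L)$, which completes (b).

In the range of (c), we have $\|\varepsilon L-1\|=o(1)$, $q'=O(1)$ and $\varepsilon q''=o(1)$. The second and last terms have norm $o(p)$. The first and third are $p$ and $-2p$, up to errors of norm $o(p)$. This proves (c). ∎

## 3 Coexistence at spike-adding in system (1)–(2)

### 3.1 Setup

**Definition 2.** An *$n$-reset bursting cycle* is a periodic orbit with $n$ resets and exactly one excursion into $v<0$ per period. Equivalently, it is an orbit $w_1,\dots,w_n$ of $\Psi$ with
$$w_1,\dots,w_{n-1}\le w_g<w_n,\qquad w_1=P+\phi(w_n).$$
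Its multiplier is $\lambda=\phi'(w_n)D_n$. We call it *stable* if $|\lambda|\le1$, and write $M(k)$ for the number of stable bursting cycles.

**Remark 1.** Allowing $|\lambda|=1$ strengthens the upper bounds. Every cycle that we construct has $|\lambda|<1$. The results therefore also hold if one counts only asymptotically stable cycles.

### 3.2 Existence of many stable cycles

We start from parameter values at which the attracting slow manifold is eventually reset onto the repelling one.

**Definition 3.** A *connection* is a pair $(\kappa,n)$ such that, at $k=\kappa$, the orbit $w_1=P,\dots,w_n$ is tame, $w_n=1$, and
$$X:=(|E|a^p)^{1/2}\le\Lambda^{-1},\qquad\text{where }E=D_n.$$

In a tame orbit with $|D_n|a^p\le2\Lambda^{-2}$, every canard step has $\eta\ge c\varepsilon/|D_n|>1-w_g$. Such an orbit is therefore a true sequence of reset values of (1)–(2). In particular, a connection has all $w_i\ge P$. Proposition 3 applies to it, and the perturbed orbits are again true sequences of reset values.

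Put $\mu(k)=\Psi^{n-1}(P)-1$. The initial run has length $\asymp N$, so (5) gives
$$|\mu'(k)|=\Big|D_n\sum_{i\le n}D_i^{-1}\Big|\asymp N|E|$$
in the range of Proposition 3. Hence, for a constant $c_2>0$, the function $\mu$ maps an interval around $\kappa$ diffeomorphically onto $[-c_2\varepsilon,c_2\varepsilon]$. We call this the *unfolding interval*.

**Proposition 5.** *Let $k$ lie in the unfolding interval of a connection $(\kappa,n)$. There is an $n$-reset bursting cycle with $|\lambda|<1$ in each of the following cases:*

*(a) $E>0$ and $|\mu|\le\varepsilon^2X$;*

*(b) $c_2\varepsilon/2\le\mu\le c_2\varepsilon$.*

*Proof.* (a) We have $a^{p/2}/2\le X\le\varepsilon^3$. Let $x\in[X/B,BX]$, where $B$ is a large constant, and put $d=\phi(1+x)$. Proposition 4 gives $Ed\asymp X^2/x$. Proposition 3, with $\sigma=O(X)$, gives $D_n=E(1+O(pX))$ on $[P,P+d]$. Hence
$$\Psi^{n-1}(P+d)-1=\mu+Ed\,(1+O(pX)).$$
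This is larger than $x$ at $x=X/B$ and smaller than $x$ at $x=BX$. Equality at an intermediate point gives a bursting cycle, for which $Ed=x(1+O(\varepsilon^2))$. Since $xL=1+O(\varepsilon^2)$, Proposition 4(b) gives
$$|\lambda|\le Ed\,(1+O(pX))(1-\varepsilon)L=(1-\varepsilon)(1+O(\varepsilon^2))<1 .$$

(b) For $x\in[\mu/2,2\mu]$ we have $|E|d=O(pX^2)=o(\varepsilon)$. The same argument gives a cycle, now with $|\lambda|=O(p^2X^2)=o(1)$. ∎

Case (a) allows negative $\mu$, for which the orbit of $P$ goes on spiking. We use this freedom to produce further connections.

Let $b_0=1$, and let $b_{j+1}$ be the preimage of $b_j$ under the increasing branch of $\Psi$. While they stay above $a/2$, these points have spacing $(1+o(1))k$, and $\partial_kb_j=O(N)$ by (9).

The function $b_{N-1}-P=1-a-(1+o(1))Nk$ is strictly decreasing in $k$. It therefore vanishes at a unique value
$$k_N=(1+o(1))\frac{1-a}{N}.$$
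This value marks the transition between $N$ and $N+1$ resets. The pair $(k_N,N)$ is a connection with $E=1+o(1)$.

**Proposition 6.** *There is a constant $C_1$ with the following property. Let $(\kappa,n)$ be a connection, and let $\Lambda^{C_1+2}X^2\le\eta_0\le\Lambda^{-2}$. Then there is a connection $(\hat\kappa,\hat n)$, with $\hat n>n$ and $\hat\kappa$ in the unfolding interval, such that*
$$\eta:=-\mu(\hat\kappa)\in[\Lambda^{-C_1}\eta_0,\eta_0],\qquad -\hat E/E\asymp\varepsilon/\eta .$$

*Proof.* Let $\eta=-\mu(k)$ range over $[\Lambda^{-C_1}\eta_0,\eta_0]$. Then $k$ varies by $O(\eta_0/N)$, so each $b_j$ moves by $O(\eta_0)=o(k)$. On the other hand, (3) gives
$$w_{n+1}=\eta^\varepsilon+k+O(\varepsilon).$$
Since $a^p\le\eta\le\Lambda^{-2}$, these values lie in $[a,1]$. For large $C_1$ they cover an interval of length at least $4k$.

By the intermediate value theorem, $w_{n+1}=b_j$ for some $j$ and some parameter $\hat\kappa$. Put $\hat n=n+1+j$. Step $n$ is a canard step and the following steps are plain, which gives the estimate for $\hat E$. Finally, $\hat X^2\le C\varepsilon X^2/\eta\le\Lambda^{-2}$. ∎

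**Proposition 7.** *For $1\le m\le\log_2N-C$, there are nested non-empty open intervals $V_1\supset\dots\supset V_m$, within distance $a^{p/2}$ of $k_N$, and integers $N=n_1<\dots<n_m$, with the following properties.*

*(a) For $k\in V_m$ there are bursting cycles with $n_1,\dots,n_m$ resets, all with $|\lambda|<1$.*

*(b) On a subinterval of $V_m$ of length at least $\Lambda^{-C}a^{p(1-2^{-m})}$ there is a further such cycle, with more than $n_m$ resets.*

*Proof.* Start from $(\kappa_1,n_1)=(k_N,N)$, for which $X_1\asymp a^{p/2}$. Suppose that we have a connection $(\kappa_j,n_j)$ with $E_j>0$ and $X_j\le\Lambda^{-C_2}$, where $C_2$ is a large constant.

Apply Proposition 6 with $\eta_0=\varepsilon^3X_j$. This gives a connection $(\hat\kappa_j,\hat n_j)$ with $\hat E_j<0$ and $\hat X_j^2=X_j\Lambda^{O(1)}$. Apply it to the new connection with $\eta_0=\Lambda^{-2}$. This gives $(\kappa_{j+1},n_{j+1})$ with $E_{j+1}>0$ and $X_{j+1}^2=X_j\Lambda^{O(1)}$.

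Both applications are permitted when $C_2$ is large, and the implied constants do not depend on $C_2$. Summing a geometric series, we obtain, uniformly in $j$,
$$X_j=a^{p2^{-j}}\Lambda^{O(1)}. \tag{12}$$
The construction therefore continues as long as $2^{-j}N$ exceeds a constant.

Let $V_j$ be the part of the $j$th unfolding interval on which $|\mu_j|<\varepsilon^2X_j$. It extends at least $c\varepsilon^2X_j/(NE_j)$ on each side of $\kappa_j$. The distance $|\hat\kappa_j-\kappa_j|$ and the lengths of the unfolding intervals of $\hat\kappa_j$ and $\kappa_{j+1}$ are all $O(\varepsilon^3X_j/(NE_j))$. Both unfolding intervals therefore lie in $V_j$. Also, $V_1$ lies within distance $a^{p/2}$ of $k_N$.

Assertion (a) now follows from Proposition 5(a). For (b), apply Proposition 5(b) to $(\hat\kappa_m,\hat n_m)$. By (12), the resulting interval has length
$$\asymp\frac{\varepsilon}{N|\hat E_m|}=\frac{\varepsilon a^p}{N\hat X_m^2}=a^{p(1-2^{-m})}\Lambda^{O(1)}.\qquad∎$$

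### 3.3 The matching upper bound

Fix $k$. Every bursting cycle has all $w_i>P$ and $w_n<1+k$. Its initial part $w_1,\dots,w_{n-1}$ is tame, and the whole orbit is tame if $w_n\le1+k/2$.

By (5) and Proposition 4(a), a stable cycle must have $x:=w_n-1>x_0$. With $d:=w_1-P=\phi(1+x)$, Proposition 4(b) gives
$$d\asymp\frac{a^p}{x(1+x)^p},\qquad |D_n|\,d\le C\min(x,\varepsilon). \tag{13}$$
Distinct cycles have distinct values of $d$, and $d$ decreases as $x$ increases.

Fix a small constant $c_3\in(0,1)$. We call a stable cycle *near* if $x\le c_3\varepsilon$, and *far* otherwise. Near cycles have $d\asymp a^p/x$, and far cycles have $d=a^p\Lambda^{O(1)}$. Tildes will denote the data of a second cycle.

#### 3.3.1 Near cycles

The next proposition shows that the square root in the construction cannot be avoided.

**Proposition 8.** *Consider a near cycle and another stable cycle with $\tilde d<d$. Then*
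$$\tilde n>n,\qquad \tilde w_n=1-\eta\ \text{ with }0<\eta\le Cx,\qquad |\tilde D_n|\ge cx/d .$$
*If the second cycle is also near, then $\tilde x^2\ge c\varepsilon x$ and $\tilde x\ge\Lambda^cx$.*

*Proof.* By (13), Proposition 3 applies with $\sigma=Cx$ to all points of $[P,w_1]$, provided that $c_3$ is small. Their orbits are tame up to index $n$, end within $Cx$ of $1$, and have derivative within a factor of two of $D_n$. Since $\tilde w_{\tilde n}>1$, it follows that $\tilde n\ge n$.

Suppose that $\tilde n=n$. Then $R=P+\phi\circ\Psi^{n-1}$ fixes both endpoints of $[\tilde w_1,w_1]$, so $R'=1$ at an interior point. Let $f$ be the inverse of $\Psi^{n-1}$ on this interval. As a function of $w_n$, the quantity $\log|R'|$ has derivative $\nu_\phi-\nu_f$, which is negative by Propositions 2 and 4(b). Thus $|R'|$ is strictly monotone and exceeds $1$ at one endpoint. This contradicts stability.

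Hence $\tilde n>n$ and $\tilde w_n<1$. The inequality $x\le|w_n-\tilde w_n|\le2|D_n|d$ gives the bound on $\tilde D_n$.

If the second cycle is near, its whole orbit is tame and its $n$th step is a canard step. By (13) and (5),
$$C\,\frac{\tilde x}{\tilde d}\ge|\tilde D_{\tilde n}|\ge c\,\frac xd\,|G'(\tilde w_n)|.$$
Thus $\tilde x^2\ge cx^2|G'(\tilde w_n)|$. Both conclusions follow from $|G'(\tilde w_n)|\ge\max(c\varepsilon/x,\Lambda^c)$. ∎

List the near cycles by increasing $x$, and put $r_j=\log(\varepsilon/x_j)\ge0$ for $j\ge1$. From (13) and $|D_n|\ge\frac12$ we get $x_1^2\ge ca^p$. Proposition 8 gives $r_{j+1}\le r_j/2+C$ and $r_{j+1}\le r_j-cp/N$. Therefore
$$r_j\le2^{-j}p\log(1/a)+C,\qquad d_j\le Cp\,a^{p(1-2^{-j})}. \tag{14}$$
At $j=\lceil\log_2N\rceil$ we have $r_j\le Cp/N$, after which only boundedly many indices are possible. Hence there are at most $\log_2N+C$ near cycles.

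#### 3.3.2 Far cycles

Let $J=\{w\in(0,1):\Psi(w)>1\}$. This is an interval $(w_-,w_+)\subset(1-k,1)$ containing $w_c$. The step from $w_-$ is plain. The step from $w_+$ is a canard step with $G=1-k$. Consequently,
$$|J|>\varepsilon,\qquad \operatorname{dist}(w_c,\partial J)\ge\varepsilon/2,\qquad 1-w_+\ge\Lambda^{-C},\qquad |G'|\le\Lambda^C\ \text{on }J.$$

A stable cycle first enters $J$ at $u:=w_{n-1}$. Its *itinerary* records on which side of $J$ each of $w_1,\dots,w_{n-2}$ lies. Its *gain* is $A=|D_{n-1}|$.

Given two stable cycles, let $t$ be the first index at which the interval $T$ between $w_t$ and $\tilde w_t$ meets $J$. At earlier indices, the interval lies on one side of $J$, where $\Psi$ is monotone. Hence all points between $w_1$ and $\tilde w_1$ have tame orbits up to index $t$, and (7) and (8) apply. The itineraries agree exactly when $T\subset J$.

Put $Q=\phi\circ\Psi$ on the interval $J'=\{\Psi\ge1+x_0\}\subset J$. A stable cycle has $u\in J'$, $d=Q(u)$ and $|Q'(u)|A\le1$.

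**Proposition 9.** *The function $Q$ is convex, and at most five stable cycles share an itinerary.*

*Proof.* Write $u=1-\tau(1-w_c)$. On $J$ we have $G'=(1+o(1))(\tau-1)/\tau$. By (4) and Proposition 4(b),
$$\varepsilon\nu_Q=\frac{1+\varepsilon}{\tau(1-\tau)}+B(\tau)\frac{1-\tau}{\tau}+O(\varepsilon),\qquad B(\tau)\ge\tfrac15. \tag{15}$$
For $\tau>1$, this is at most $-c$, and $Q'<0$. For $\tau<1$, it is positive, and $Q'>0$. Thus $Q$ is convex.

On any fixed compact subset of $0<\tau<1$, we have $\Psi(u)-1=(1+o(1))k$. Equations (3) and (4) and Proposition 4(c) then give
$$\varepsilon\nu_Q=\frac2\tau+\frac1{1-\tau}-1+o(1)$$
in the $C^2$ norm with respect to $\tau$.

Take finitely many stable cycles with one itinerary. Let $T\subset J'$ be the convex hull of their points $u$, and let $f$ be the corresponding inverse of $\Psi^{n-2}$ on $T$. These points are zeros of $P+Q-f$.

By Proposition 2, $-o(1)\le\varepsilon\nu_f\le4/a$. By (15), all zeros of $\nu_Q-\nu_f$ therefore lie in a fixed compact subinterval of $0<\tau<1$. There the difference is strictly convex, since the second $\tau$-derivative of $\varepsilon\nu_f$ is $o(1)$. So it has at most two zeros.

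By Rolle's theorem, $\log|Q'/f'|$ has at most three zeros to the right of $w_c$ and one to the left. As $Q'(w_c)=0$ and $f'\ne0$, the function $Q'-f'$ has at most four zeros. Hence $P+Q-f$ has at most five. ∎

**Proposition 10.** *Any two stable cycles with $\tilde d<d$ satisfy $\max(A,\tilde A)\ge\Lambda^{-C}/d$.*

*Proof.* Suppose first that the cycle with the larger $d$ is near, and apply Proposition 8. If $\tilde w_n\in J$, then $x\ge c\eta\ge\Lambda^{-C}$ and $\tilde A=|\tilde D_n|\ge cx/d$. Otherwise step $n$ of the second cycle is a canard step, and $\tilde A\ge c(x/d)(\varepsilon/\eta)\ge c\varepsilon/d$. Either bound suffices.

In the remaining case both cycles are far, so $u$ and $\tilde u$ are at distance at least $\Lambda^{-C}$ from $\partial J$.

If the itineraries differ, then $T$ contains $J$ or joins one of these points to $\partial J$. Hence $|T|\ge\Lambda^{-C}$, and (5) and (8) give $A\ge|D_t|/2\ge\Lambda^{-C}/d$.

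If the itineraries agree, then $f'=Q'$ somewhere in $T$. On $T$ we have $\Psi\ge1+x$, so $|Q'|\le\Lambda^Cd$ by Proposition 4(b). By (7), $|f'|$ varies on $T$ by a factor of at most $e^{Cpk}\le\Lambda^C$. Thus $1/A=|f'(u)|\le\Lambda^Cd$. ∎

**Proposition 11.** *The number of far cycles is bounded by a constant.*

*Proof.* Suppose that a stable cycle has $|u-w_c|<c_4\varepsilon$, where $c_4$ is a small constant. For any stable cycle with $\tilde d<d$, convexity gives
$$d-\tilde d\le Q(u)-Q(w_c)\le|Q'(u)|\,|u-w_c|\le c_4\varepsilon/A .$$
By Proposition 3, applied to $w_1,\dots,w_{n-1}$, the interval $[\tilde w_1,w_1]$ is carried into $J$ along tame orbits. The two itineraries therefore agree. By Proposition 9, at most five stable cycles have $|u-w_c|<c_4\varepsilon$.

Every other stable cycle has $|G'(u)|\ge c$, so $A\le C\varepsilon/d$ by (13). By Proposition 10, all far cycles but at most one have $A\ge\Lambda^{-C}a^{-p}$. Thus, with at most six exceptions, far cycles satisfy
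$$\Lambda^{-C}a^{-p}\le A\le\Lambda^Ca^{-p}. \tag{16}$$

Take a finite family of at least two far cycles satisfying (16). Define $t$ and $T$ using the two members with extreme values of $w_1$. All members share their first $t-1$ symbols.

We claim that $|D_t|\ge\Lambda^{-C}a^{-p}$ on the whole initial interval. If $|T|\ge\varepsilon$, this follows from (8). Otherwise an endpoint of $T$ lies in $J$, and the claim follows from (16) at that endpoint and (7).

In particular, there is a canard step before index $t$. At both endpoints, (5) and (16) also give $|D_t|\le\Lambda^Ca^{-p}$. The second inequality in (7) now yields $|T|\le C/N$.

Every member of the family therefore has $1-w_t\le C/N$ and $|D_{n-1}/D_t|\le\Lambda^C$. Applying (6) to $w_t,\dots,w_{n-1}$ gives $n-t\le C$. So the family has boundedly many itineraries, and Proposition 9 completes the proof. ∎

Proposition 7, the bound on near cycles and Proposition 11 together prove our first main result.

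**Theorem 1.** *There are constants $N_0$ and $C$, depending only on $a$ and $W$, such that the following hold whenever $\varepsilon$ and $N$ satisfy (H).*

*(a) For every $k\in\mathcal K_N$, system (1)–(2) has at most $\log_2N+C$ stable bursting cycles.*

*(b) On a non-empty open interval within distance $a^{1/(2\varepsilon)}$ of $k_N$, it has at least $\log_2N-C$ hyperbolic attracting bursting cycles. Their numbers of resets are pairwise different, and the smallest is $N$.*

**Remark 2.** Taking $N$ as large as (H) allows gives, for every small $\varepsilon$, an interval of $k$ with at least
$$\log_2(1/\varepsilon)-\log_2\log(1/\varepsilon)-C$$
coexisting attractors. No parameter other than $k$ has to be tuned.

## 4 Size of the coexistence regions

The intervals of Proposition 7(b) already give the size of the whole coexistence region on the exponential scale, up to the error below.

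**Theorem 2.** *Let $\varepsilon$ and $N$ satisfy (H), and let $1\le m\le\log_2N-C$. Then*
$$\varepsilon\log\operatorname{Leb}\{k\in\mathcal K_N:\ M(k)\ge m+1\}=-(1-2^{-m})\log\Big(1+\frac{v_{\rm res}}I\Big)+O\Big(\frac1N+\varepsilon N\Big).$$
*The constants depend only on $a$ and $W$.*

*Proof.* The lower bound follows from Proposition 7(b), since $\varepsilon\log\Lambda=1/N$ and $1/a=1+v_{\rm res}/I$.

For the upper bound, suppose that $M(k)\ge m+1$, and list the stable cycles by decreasing $d$. Then
$$d_m\le\sigma:=Cp\,a^{p(1-2^{-m})}.$$
This is (14) if the $m$th cycle is near, and follows from (13) if it is far. By Proposition 10, one of the cycles numbered $m$ and $m+1$ has $0<w_1-P\le\sigma$ and $A\ge\Lambda^{-C}/\sigma$.

On that cycle, let $i\le n-1$ be the first index with $w_i>w_-$ and $|D_i|\ge\Lambda^{-C}/\sigma$. At the preceding visit to $(w_-,1)$, if there is one, the derivative is at most $a^{-p}$ in modulus. By (6), that visit has index $O(N)$. Only one canard step and one run separate it from $i$, so $i\le CN$. The same bound holds if there is no preceding visit.

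Pull back the interval $[w_i,1]$, whose length is less than $k$, along the inverse branches followed by the cycle. By (5), the backward orbits remain within $2k$ of the original one, so they are tame. By (7), the inverse derivative is at most $\Lambda^C/|D_i|$ in modulus. The backward orbit of $1$ therefore stays above $3a/4$ and begins at a point $\bar w_1$ with
$$|\bar w_1-P|\le\Lambda^C\sigma. \tag{17}$$

Now fix the sequence of inverse branches and vary $k$. By (9), the backward orbit of $1$ remains tame within distance $c/N$ of any parameter at which it stays above $3a/4$. The relevant parameters are thus covered by boundedly many intervals on which it is tame. On each of them, (9) and (5) give
$$\partial_k(\bar w_1-P)=-\sum_{j\le i}D_j^{-1}\le-\tfrac12 .$$
So the parameters satisfying (17) have measure at most $C\Lambda^C\sigma$.

There are at most $2^{CN}$ sequences of branches. The total measure is therefore at most $2^{CN}\Lambda^Ca^{p(1-2^{-m})}$, which is the required bound. ∎

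## 5 Conclusion and perspectives

In the range (H), the existence theory of [1] extends to about $\log_2N$ simultaneously stable bursting cycles, and no further. Uniqueness still holds for most parameters, as it does for the smooth bursters of [4]. Theorem 2 gives the size of the exceptional set: as $N\to\infty$ under (H), at least two stable bursting cycles coexist on a set of measure $a^{(1+o(1))/(2\varepsilon)}$. For three, four and five cycles, the factor $1/2$ in the exponent becomes $3/4$, $7/8$ and $15/16$.

Our upper bounds do not cover cycles with several quiescent phases per period, chaotic attractors, or parameters outside (H). It remains open whether the total number of attractors is also $O(\log N)$. The base $2$ reflects the equal rates of attraction and repulsion along the two branches of the critical manifold. It would be interesting to find the corresponding law when these rates differ, and for smooth square-wave bursters.
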